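# An Exact Entropic Programming View of Exponentially Large Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that entropic programming can describe certain linear programs exactly and far more compactly than linear or semidefinite programming can. The capacity region of the $n$-user Gaussian multiple-access channel is a polytope with $2^n-1$ rate constraints. For every choice of powers, it is the projection of an explicit system with at most $n^4/2$ linear inequalities and $n(n+1)/2$ inequalities $\exp(\alpha)\le\beta$. For almost every choice of powers, its exact linear formulations have size at least $2^{n/2}-1$ and its exact semidefinite formulations have size at least $2^{n/4}$. A second construction gives exponential gaps with at most three nonlinear inequalities. It also separates linear from semidefinite formulations exponentially, on polytopes with irrational vertices. The lower bounds concern exact formulations only.

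## 1 Introduction

Fang [7] perturbed a linear program by an entropy term and passed, through the conjugate transform, to a convex program built from exponentials. The price was an error $\varepsilon$. His work raises a basic question: can this nonlinearity do anything for a linear program that linear constraints cannot?

The size of a formulation gives the question a precise meaning [19, 12]. Entropy constraints can be approximated economically by second-order and semidefinite ones [10, 20], and they cannot express large semidefinite cones exactly [15]. Much less is known about the advantage of nonlinear formulations for polytopes. The survey [8] asks for polytopes with a large gap between linear and semidefinite size, and the best published gap that we know is polynomial [9]. We know of no earlier polytopes on which entropic formulations beat semidefinite ones by a superpolynomial factor.

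We prove that such a gap occurs for a classical polytope, the capacity region of the Gaussian multiple-access channel. It has an exact entropic formulation of size $O(n^4)$ for all powers (Theorem 3). For almost all powers, its exact linear and semidefinite formulations have exponential size (Theorem 5).

We also construct polytopes with entropic size $O(n)$ and semidefinite size $2^{\Omega(n)}$. One family has a formulation with short rational data, and another has rational vertices of very large bit length (Theorem 6). The same construction gives polytopes with semidefinite size $O(n)$ and linear size $2^{\Omega(n)}$ (Theorem 7). This answers the question of [8] when irrational vertices are allowed.

Several ingredients are borrowed. The products of bounds in Section 3 are those of Sherali and Adams [16]. The reduction of exponentially many constraints to a quadratic identity has a linear precedent in queueing theory [2]. The parameter count in Section 4 was used for generic polytopes in [11, 13]. Section 5 uses cropped cubes [5], the idea of hiding a function in a small perturbation [14], and the dimension argument of Shoup and Smolensky [17].

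Section 2 states the linear program, Section 3 derives its entropic formulation, and Section 4 proves the lower bounds. Section 5 treats formulations with few nonlinear inequalities. An example and some remarks follow in Sections 6 and 7.

## 2 The Linear Program and Its Formulations

Let $n\ge2$ and $p_1,\dots,p_n>0$. For a vector $x$ and an index set $S$, write $x(S)=\sum_{i\in S}x_i$. Consider

$$
\text{(P)}\qquad \max\ c^Tx\quad\text{s.t.}\quad x(S)\le\log(1+p(S))\ \text{ for all } S\subseteq\{1,\dots,n\},\quad x\ge0. \tag{1}
$$

Its feasible region $C(p)$ is, up to the unit of rate, the capacity region of the Gaussian multiple-access channel with received powers $p_i$ and unit noise [18].

The right-hand side of (1) is a nondecreasing submodular function of $S$. For a linear order $\prec$ of the users, the *greedy vector* is

$$
x_i^\prec=\log\Big(1+\frac{p_i}{1+p(\{l:l\prec i\})}\Big),\qquad i=1,\dots,n. \tag{2}
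$$

A *formulation* of a polytope $P\subset\mathbb R^n$ is a system in $x$ and auxiliary variables whose projection onto $x$ is exactly $P$. Real coefficients are allowed, and linear equations are not counted. We compare three kinds.

- A *linear* formulation consists of linear inequalities. Its size is their number.
- A *semidefinite* formulation is a linear matrix inequality, possibly block diagonal. Its size is the order of the matrix.
- An *entropic* formulation consists of linear inequalities and inequalities $\exp(\alpha)\le\beta$, with $\alpha,\beta$ affine in the variables. Its size is their total number.

The dual program of [7] is entropic in this sense. Indeed, $\mu\log\sum_j\exp(y_j/\mu)\le w$ holds exactly when there are $\beta_j$ with $\exp((y_j-w)/\mu)\le\beta_j$ and $\sum_j\beta_j\le1$.

The link with entropy is the conjugate inequality

$$
a\log(a/b)\ \ge\ (1+\alpha)a-\beta b\qquad\text{for } a,b>0 \text{ and } \exp(\alpha)\le\beta. \tag{3}
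$$

It follows from $\log(\beta b/a)\le\beta b/a-1$, and it is an equality when $\exp(\alpha)=\beta=a/b$.

We need two known results.

**Theorem 1** (Edmonds [6]): *The greedy vectors lie in $C(p)$. Every point of $C(p)$ is bounded above, coordinatewise, by a convex combination of them.*

**Theorem 2** (Tarski–Seidenberg; see [4]): *A subset of $\mathbb R^N$ defined by a first-order formula in polynomial inequalities with integer coefficients has a quantifier-free description of the same kind. A semialgebraic map does not increase dimension.*

## 3 Entropic Formulation of (P)

Number the users so that $p_1\ge\dots\ge p_n$. Put $t_j=1+p_{j+1}+\dots+p_n$ for $0\le j\le n$. For $1\le j\le n$, define

$$
r_j=\log\frac{t_{j-1}}{t_j},\qquad h_j(s)=r_j+\log\frac{t_j+s}{t_{j-1}+s}. \tag{4}
$$

Each $h_j$ is increasing and concave on $s\ge0$, and $h_j(0)=0$.

We first split (P) into blocks. For $i<j$, let $v_{ij}\ge0$ be a variable, interpreted as the rate that user $j$ yields to the stronger user $i$. Consider

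$$
0\le x_j\le r_j-\sum_{i<j}v_{ij}+\sum_{l>j}v_{jl},\qquad j=1,\dots,n, \tag{5}
$$

$$
\sum_{i\in S}v_{ij}\le h_j(p(S))\qquad\text{for all } j \text{ and all } S\subseteq\{1,\dots,j-1\}. \tag{6}
$$

*Every solution of (5) and (6) satisfies (1).* Fix $S\subseteq\{1,\dots,n\}$ and put $s_j=p(S\cap\{1,\dots,j\})$. Summing (5) over $S$ and using (6) gives

$$
x(S)\le\sum_{j\in S}r_j+\sum_{j\notin S}\ \sum_{i\in S,\ i<j}v_{ij}\le\sum_{j\in S}r_j+\sum_{j\notin S}h_j(s_{j-1}).
$$

If $j\in S$, then $t_j+s_j=t_{j-1}+s_{j-1}$. If $j\notin S$, then $s_j=s_{j-1}$. Hence

$$
x(S)\le\sum_{j=1}^n\Big(r_j+\log\frac{t_j+s_j}{t_{j-1}+s_{j-1}}\Big)=\log(1+p(S)). \tag{7}
$$

*Every greedy vector satisfies (5) for a suitable $v$.* Fix an order $\prec$. For $i\le j$, let $u_{ij}=p(\{l<j: l\prec i\})$. For $i<j$, set

$$
y_{ij}=h_j(u_{ij}+p_i)-h_j(u_{ij}),\qquad
v_{ij}=\begin{cases}y_{ij}&\text{if } i\prec j,\\ 0&\text{if } j\prec i.\end{cases} \tag{8}
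$$

For $j\ge i$, define

$$
X_{ij}=\log\Big(1+\frac{p_i}{t_j+p(\{l\le j:l\prec i\})}\Big),
$$

so that $X_{in}=x_i^\prec$. By (4), and by telescoping along the order,

$$
X_{ii}=r_i-h_i(u_{ii})=r_i-\sum_{l<i}v_{li}.
$$

For $j>i$, the denominator in $X_{i,j-1}$ is $t_{j-1}+u_{ij}$. The denominator in $X_{ij}$ is the same if $j\prec i$, and is $t_j+u_{ij}$ if $i\prec j$. In both cases, $X_{ij}-X_{i,j-1}=v_{ij}$. Thus $x^\prec$ attains the upper bounds in (5).

It remains to replace (6) by a small system that implies it and admits the values (8). Fix $j\ge2$ and abbreviate

$$
m=j-1,\qquad t=t_j,\qquad \eta=p_j,\qquad \theta=\frac{t}{t+\eta},\qquad h(s)=h_j(s)=\log\frac{t+s}{t+\theta s}.
$$

Our numbering of the users ensures that

$$
p_i\ge\eta\qquad\text{for } i=1,\dots,m. \tag{9}
$$

The function $(t+s)h(s)$ has the form $a\log(a/b)$. We apply (3) to it with one pair $(\alpha_k,\beta_k)$ shared by all sets of cardinality $k$. Introduce variables $y\in\mathbb R^m$ and $\alpha_k,\beta_k$ for $k=1,\dots,m$. For $z\in\{0,1\}^m$, with $p^Tz=\sum_{i\le m}p_iz_i$, put

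$$
Q_k(z)=(t+p^Tz)(1+\alpha_k-y^Tz)-\beta_k(t+\theta p^Tz).
$$

Block $j$ consists of the constraints

$$
0\le v_{ij}\le y_i\quad(i=1,\dots,m),\qquad \exp(\alpha_k)\le\beta_k\quad(k=1,\dots,m), \tag{10}
$$

$$
Q_k(z)=W_k(z)+\Big(\sum_{i=1}^m z_i-k\Big)A_k(z)\quad\text{on }\{0,1\}^m\qquad(k=1,\dots,m). \tag{11}
$$

Here $A_k$ is an affine function whose coefficients are free variables. The function $W_k$ is a combination, with nonnegative variables as coefficients, of the $2m(m-1)$ products

$$
z_iz_l,\qquad z_i(1-z_l),\qquad(1-z_i)z_l,\qquad(1-z_i)(1-z_l)\qquad(i<l).
$$

Both sides of (11) have degree at most two in $z$, with coefficients affine in the variables. After replacing $z_i^2$ by $z_i$ and comparing coefficients, each identity becomes $1+m+\binom m2$ linear equations.

*Block $j$ implies (6).* Let $z$ be the indicator of a set $S$ with $|S|=k\ge1$, and let $s=p(S)$. By (11), $Q_k(z)\ge0$. Hence (3) gives

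$$
(t+s)\,y(S)\le(1+\alpha_k)(t+s)-\beta_k(t+\theta s)\le(t+s)h(s).
$$

Since $v_{ij}\le y_i$, inequality (6) follows.

*Block $j$ admits the values (8).* Only (9) is needed here, so we may renumber the first $m$ users to make $1\prec2\prec\dots\prec m$. Let $u_i=p_1+\dots+p_i$ and $u_0=0$. Take

$$
y_i=y_{ij}=h(u_i)-h(u_{i-1})\ge0.
$$

Fix $k$, put $\tau=u_k$, and choose $\alpha_k=h(\tau)$ and $\beta_k=\exp(\alpha_k)$. Then (10) holds, and we must find $W_k$ and $A_k$.

At the indicator of $\{1,\dots,i\}$, the value of $Q_k$ is $\Phi(u_i)$, where

$$
\Phi(u)=(t+u)(1+\alpha_k-h(u))-\beta_k(t+\theta u).
$$

By (3), $\Phi\le0$ and $\Phi(\tau)=0$, so $\Phi'(\tau)=0$. Differentiation gives

$$
-\Phi''(u)=\frac{\eta^2}{(t+u)(t+\eta+u)^2},\qquad
-h''(u)=\frac{\eta\,(2(t+u)+\eta)}{(t+u)^2(t+\eta+u)^2}.
$$

Therefore $0\le-\Phi''\le-\tfrac\eta2h''$. Integrating from $\tau$ and using $h'>0$, we obtain

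$$
0\le\Phi'(u)\le\tfrac\eta2h'(u)\quad(0\le u\le\tau),\qquad
0\le-\Phi'(u)\le\tfrac\eta2h'(\tau)\quad(u\ge\tau). \tag{12}
$$

Put $b_i=|\Phi(u_i)-\Phi(u_{i-1})|$ and $w_{il}=p_iy_l+p_ly_i\ge0$. Let $i\le k<l$. Concavity and (9) give $y_i\ge p_ih'(\tau)\ge\eta h'(\tau)$. By (12) and (9),

$$
b_i\le\tfrac\eta2y_i\le\tfrac12p_ly_i,\qquad b_l\le\tfrac\eta2h'(\tau)p_l\le\tfrac12p_ly_i.
$$

Consequently,

$$
b_i+b_l\le w_{il}\qquad\text{for } i\le k<l. \tag{13}
$$

The coefficient of $z_iz_l$ in $Q_k$ is $-w_{il}$. Hence $Q_k-\sum_{i<l}w_{il}(1-z_i)z_l$ is affine on $\{0,1\}^m$. The subtracted sum vanishes at the indicators of the $m+1$ initial segments, so the values $\Phi(u_i)$ determine this affine function. Write $\zeta_i=1-z_i$ for $i\le k$ and $\zeta_i=z_i$ for $i>k$. The signs in (12) and $\Phi(u_k)=0$ give

$$
Q_k(z)=\sum_{i<l}w_{il}(1-z_i)z_l-\sum_ib_i\zeta_i. \tag{14}
$$

Now choose $A_k=\sum_{i\le k}b_i\zeta_i-\sum_{l>k}b_l\zeta_l$. Let $\sum'$ denote summation over pairs $i<l$ with $l\le k$ or $i>k$. Since $\sum_iz_i-k=\sum_{l>k}\zeta_l-\sum_{i\le k}\zeta_i$ and $\zeta_i^2=\zeta_i$,

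$$
\Big(\sum_iz_i-k\Big)A_k=-\sum_ib_i\zeta_i-{\sum}'(b_i+b_l)\zeta_i\zeta_l+\sum_{i\le k<l}(b_i+b_l)\zeta_i\zeta_l.
$$

Subtracting this from (14) yields (11) with

$$
W_k={\sum}'\big[w_{il}(1-z_i)z_l+(b_i+b_l)\zeta_i\zeta_l\big]+\sum_{i\le k<l}(w_{il}-b_i-b_l)(1-z_i)z_l.
$$

All its coefficients are nonnegative by (13). This completes the treatment of block $j$.

Let (E) be the system formed by (5) and blocks $2,\dots,n$, where each constant $r_j$ in (5) is replaced by a variable $\rho_j$ with $\exp(\rho_j)\le t_{j-1}/t_j$. By (7), its projection onto $x$ lies in $C(p)$. The projection is convex and contains every greedy vector. It also contains every nonnegative point below one of its points. By Theorem 1, it equals $C(p)$.

The system has $n+\binom n2$ exponential inequalities. The number of its linear inequalities is

$$
2n+\sum_{m=1}^{n-1}\big(2m+2m^2(m-1)\big)\le2n+\frac{n^2(n-1)^2}2\le\frac{n^4}2.
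$$

We have proved our first main result.

**Theorem 3:** *For every $n\ge2$ and every $p>0$, the system (E) is an exact entropic formulation of $C(p)$. It has $n(n+1)/2$ exponential inequalities, at most $n^4/2$ linear inequalities, and $O(n^4)$ variables and equations.*

**Observation 1:** The size does not depend on the magnitudes or ratios of the powers. If $p$ is rational, (E) has rational data and can be written down in polynomial time.

**Observation 2:** Problem (P) alone is solved by the greedy algorithm. A formulation remains usable when other constraints are added, or when several capacity regions occur in one linear program.

## 4 Linear and Semidefinite Formulations

Let $P\subset\mathbb R^n$ be a polytope with nonempty interior, and suppose it has a linear or semidefinite formulation of size $s$. The equations of the formulation cannot restrict $x$, so they can be eliminated by solving for auxiliary variables. The formulation becomes

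$$
M_0+\sum_{i=1}^nx_iM_i+\sum_{l=1}^qy_lM_{n+l}\in\mathcal K. \tag{15}
$$

Here $\mathcal K$ is an orthant of dimension $D=s$, or a semidefinite cone of dimension $D=s(s+1)/2$.

After discarding redundant variables, we may assume that $M_{n+1},\dots,M_{n+q}$ are linearly independent. Then so are $M_1,\dots,M_{n+q}$, because $P$ contains no line. Thus $n+q\le D$, and (15) is specified by at most $D(D+1)$ real numbers.

Fix affine functions $f_1,\dots,f_N$ on $\mathbb R^n$ with integer coefficients, and put

$$
d(P)=\Big(\max_Pf_1,\dots,\max_Pf_N\Big).
$$

For fixed $\mathcal K$ and $q$, consider the map from the data of (15) to this vector of maxima, wherever they exist. It is defined by a first-order formula with integer coefficients.

If $D(D+1)<N$, Theorem 2 shows that its image has empty interior and a quantifier-free description. The product of the nonzero polynomials in that description vanishes on the image, since a point of the image where none vanishes would be interior.

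Only finitely many pairs $(\mathcal K,q)$ satisfy $D(D+1)<N$ and $n+q\le D$. Let $F$ be the product of the corresponding polynomials. If $F(d(P))\ne0$, then $D(D+1)\ge N$, and so $(D+1)^2\ge N+1$. In the semidefinite case, boundedness of $P$ forces $s\ge2$, whence $D+1\le s^2$. This gives the following criterion.

**Theorem 4:** *Given affine functions $f_1,\dots,f_N$ with integer coefficients, there is a nonzero integer polynomial $F$ with the following property. If $P$ is a full-dimensional polytope and $F(d(P))\ne0$, then its linear formulations have size at least $(N+1)^{1/2}-1$, and its semidefinite formulations have size at least $(N+1)^{1/4}$.*

Apply this to the $N=2^n-1$ functions $x(S)$ with $S\ne\emptyset$. An order that begins with $S$ shows that the maximum of $x(S)$ over $C(p)$ is $\log(1+p(S))$. Therefore

$$
G(p)=F\big(d(C(p))\big)
$$

is real analytic on the positive orthant.

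We claim that $G$ is not identically zero. On the ray $p=\lambda(2^{n-1},\dots,2,1)$, the arguments of $F$ are the functions $\log(1+k\lambda)$ for $k=1,\dots,N$. If $G$ vanished on this ray, the identity would persist under analytic continuation in $\lambda$.

A loop that winds once around $-1/k$, and around none of the other singular points, adds $2\pi\sqrt{-1}$ to the $k$th logarithm alone. Repeating such loops, we find that $F$ vanishes on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^N$. That set is a product of infinite sets, so $F=0$, a contradiction.

The zero set of a nonzero real analytic function on a connected open set has measure zero. We have therefore proved our second main result.

**Theorem 5:** *For every $n\ge2$, there is a relatively closed subset of measure zero in the positive orthant such that, for every $p$ outside it:*

*(a) every exact linear formulation of $C(p)$ has size at least $2^{n/2}-1$;*

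*(b) every exact semidefinite formulation of $C(p)$ has size at least $2^{n/4}$.*

**Observation 3:** These power vectors form an open dense set, so they include a dense set of rational vectors.

**Observation 4:** The continuation argument applies to each of the countably many nonzero integer polynomials. Hence, for almost all $p$, the $2^n-1$ numbers $\log(1+p(S))$ are algebraically independent. By Theorem 2, they are algebraic over the field generated by the coefficients of any formulation by polynomial inequalities. Such a formulation therefore needs at least $2^n-1$ distinct coefficients, even if it is nonconvex or has binary variables.

**Observation 5:** Exactness is essential. Our construction uses only $\beta\in[1,t_0]$. On that range, for $0<\varepsilon\le1$, we may replace each $\alpha\le\log\beta$ by its tangents at $\beta=\exp(i\varepsilon)$, $0\le i\le\varepsilon^{-1}\log t_0$. These imply $\alpha\le\log\beta+\varepsilon$. By the derivation of (7), the resulting linear relaxation violates (1) by at most $n\varepsilon$. Its size is polynomial in $n$, $\log t_0$ and $1/\varepsilon$.

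## 5 Few Nonlinear Inequalities

For $v\in\{0,1\}^n$, define the affine function

$$
\ell_v(x)=\sum_{i:v_i=0}x_i+\sum_{i:v_i=1}(1-x_i),
$$

which equals $\|x-v\|_1$ on the unit cube. Let $\varphi:[0,1]^n\to(0,1]$ be $L$-Lipschitz in the 1-norm, with $L\ge1$, and let $0<\varepsilon\le1/(L+2)$. Consider the cropped cube

$$
K=\{x\in[0,1]^n:\ \ell_v(x)\ge\varepsilon\varphi(v)\ \text{ for all } v\in\{0,1\}^n\}. \tag{16}
$$

Since $\varepsilon\le1/3$, the center of the cube is interior to $K$, and at most one cut is active at any point of $K$. Thus the vertices of $K$ are the points at distance $\varepsilon\varphi(v)$ from a corner $v$ along an edge of the cube. In particular,

$$
\max_K(-\ell_v)=-\varepsilon\varphi(v). \tag{17}
$$

Let $\Gamma\subset\mathbb R^{n+1}$ be a convex set containing all points $(v,\varphi(v))$. Assume that $\gamma\ge\varphi(y)$ whenever $(y,\gamma)\in\Gamma$ and $y\in[0,1]^n$. Consider the system

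$$
\begin{gathered}
x=y+a-b,\qquad \sum_i(a_i+b_i)=\varepsilon\gamma,\qquad (y,\gamma)\in\Gamma,\\
0\le a_i\le\varepsilon(1-y_i),\qquad 0\le b_i\le\varepsilon y_i\qquad(i=1,\dots,n).
\end{gathered} \tag{18}
$$

Its $4n$ linear inequalities force $y$ and $x$ into the cube. For every corner $v$,

$$
\begin{aligned}
\ell_v(x)&=\ell_v(y)+\varepsilon\gamma-2\sum_{i:v_i=0}b_i-2\sum_{i:v_i=1}a_i\\
&\ge(1-2\varepsilon)\ell_v(y)+\varepsilon\varphi(y)\\
&\ge(1-2\varepsilon-\varepsilon L)\ell_v(y)+\varepsilon\varphi(v)\ \ge\ \varepsilon\varphi(v).
\end{aligned}
$$

Conversely, each vertex of $K$ is obtained by taking $y=v$, $\gamma=\varphi(v)$, and a single nonzero $a_i$ or $b_i$. By convexity, (18) is an exact formulation of $K$.

We make three choices of $\varphi$. All use

$$
\kappa(y)=1+\sum_i2^{i-1}y_i,
$$

which takes each of the values $1,\dots,2^n$ at exactly one corner.

*First choice.* Let $\varphi=\frac13\exp(\kappa^{-1/2})$, $L=2^n$ and $\varepsilon=1/(2^n+2)$. Describe $\Gamma$, with auxiliary variables $\sigma$ and $\rho$, by

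$$
\exp(\sigma)\le\kappa(y),\qquad\exp(-\sigma/2)\le\rho,\qquad\exp(\rho)\le3\gamma.
$$

Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [3]. The Lindemann–Weierstrass theorem [1] states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Hence the values (17) with $\kappa(v)$ squarefree are algebraically independent.

There are more than $2^{n-1}$ such values, because the reciprocals of the squares of the primes sum to less than $1/2$. Theorem 4 applies to the corresponding functions $-\ell_v$.

*Second choice.* Put $N=2^n$, and let $F$ be the polynomial of Theorem 4 for all the functions $-\ell_v$. Choose an integer $M\ge2$ such that $M>\deg F$ and $2^M$ exceeds the sum of the absolute values of the coefficients of $F$. Define

$$
R_0=M,\qquad R_i(y)=\min\{M^{2^{i-1}}R_{i-1}(y),\ R_{i-1}(y)+M^Ny_i\},\qquad\varphi=2^{-R_n}.
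$$

At a corner, $R_n(v)=M^{\kappa(v)}$. The recursion shows that $R_n$ is positive and $M^{2N}$-Lipschitz on the cube. We may therefore take $L=M^{2N}$ and $\varepsilon=2^{-M^{N+1}}$.

Describe $\Gamma$ by $\rho_0=M$ and

$$
\rho_i\le M^{2^{i-1}}\rho_{i-1},\quad\rho_i\le\rho_{i-1}+M^Ny_i\quad(i=1,\dots,n),\qquad\exp(-\rho_n\log2)\le\gamma.
$$

These inequalities imply $\rho_i\le R_i(y)$ by induction, and equality is feasible.

The vertices of $K$ are now rational, and the values (17) are $-2^{-M^{N+1}-M^k}$ for $k=1,\dots,N$. At these values, a monomial of $F$ with exponents $\nu_k$ has absolute value $2^{-E}$, where

$$
E=\sum_k\nu_k\big(M^{N+1}+M^k\big).
$$

By uniqueness of base-$M$ expansions, distinct monomials give distinct multiples $E$ of $M$. The term with the smallest $E$ outweighs all the others together. Hence $F(d(K))\ne0$, and Theorem 4 applies again.

These two choices establish the next theorem.

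**Theorem 6:** *For every $n\ge2$, there are polytopes $K_1,K_2\subset\mathbb R^n$ with the following properties.*

*(a) $K_1$ has an entropic formulation with $4n$ linear and three exponential inequalities, whose coefficients are rationals of $O(n)$ bits. Its linear formulations have size at least $2^{(n-1)/2}-1$, and its semidefinite formulations have size at least $2^{(n-1)/4}$.*

*(b) $K_2$ has rational vertices, of at least exponential bit length. It has an entropic formulation with real coefficients, $6n$ linear inequalities and one exponential inequality. Its linear formulations have size at least $2^{n/2}-1$, and its semidefinite formulations have size at least $2^{n/4}$.*

*Third choice.* Let $\varphi=1-2^{-n}\sqrt\kappa$, $L=1$ and $\varepsilon=1/3$. Describe $\Gamma$ by

$$
4^n(1-\gamma)^2\le\kappa(y),
$$

which is a linear matrix inequality of order two. By (17), the integer affine function $2^n(1-3\ell_v)$ has maximum $\sqrt{\kappa(v)}$ on $K$.

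Suppose that $K$ has a linear formulation of size $s$, reduced as in (15). Let $\omega$ be the vector of its at most $s(s+1)$ data. Its columns are independent, so every finite maximum is attained at a basic solution. Cramer's rule gives

$$
\sqrt k=U_k(\omega)/V_k(\omega),\qquad k=1,\dots,2^n,
$$

where $U_k,V_k$ are integer polynomials of degree at most $s$ and $V_k(\omega)\ne0$.

Let $\Pi$ be the set of primes up to $2^n$, and now let $N=|\Pi|$. For $I\subseteq\Pi$, put

$$
H_I=\prod_{k\in I}U_k\prod_{k\in\Pi\setminus I}V_k.
$$

Up to a common nonzero factor, the numbers $H_I(\omega)$ are square roots of distinct squarefree integers. The $2^N$ polynomials $H_I$ are therefore linearly independent over $\mathbb Q$. Their degrees are at most $sN$, so counting monomials gives

$$
2^N\le(sN+1)^{s(s+1)}. \tag{19}
$$

If $s\le2^n$, this implies $N\le2s^2(2n+1)$. Chebyshev's bound $N=\Omega(2^n/n)$ completes the proof of our last theorem.

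**Theorem 7:** *For every $n\ge2$, there is an explicit polytope in $\mathbb R^n$, with algebraic vertices that are not all rational, having a formulation with $4n$ linear inequalities and one convex quadratic inequality. It thus has a semidefinite formulation of size $4n+2$. Every exact linear formulation of it has size $\Omega(2^{n/2}/n)$.*

## 6 A Simple Example

Take $p=(4,2,1)$ in (P). Then $(t_0,t_1,t_2,t_3)=(8,4,2,1)$, and every $r_j$ equals $\log2$. Block 3 must enforce

$$
y_1\le\log\tfrac53,\qquad y_2\le\log\tfrac32,\qquad y_1+y_2\le\log\tfrac74.
$$

The third inequality comes from $k=2$. The first two share one pair $(\alpha,\beta)$, and (10) and (11) replace them by

$$
y_1\le1+\alpha-\tfrac35\beta,\qquad y_2\le1+\alpha-\tfrac23\beta,\qquad\exp(\alpha)\le\beta.
$$

The choice $\beta=\exp(\alpha)=5/3$ admits the vector $y=(\log\frac53,\log\frac{21}{20})$ of (8). The choice $\beta=\exp(\alpha)=3/2$ admits the other one, $y=(\log\frac76,\log\frac32)$.

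Sharing the pair rounds off the corner $(\log\frac53,\log\frac32)$. The rounded part lies beyond the line $y_1+y_2=\log\frac74$, so the feasible region is still a polygon. Inequality (13) guarantees that sharing is equally harmless in every dimension.

## 7 Concluding Remarks

The conjugate transform of entropy can serve linear programming without any perturbation error. For the Gaussian capacity region it replaces $2^n-1$ constraints by polynomially many, which for almost all powers no exact linear or semidefinite formulation can do.

Our lower bounds come from the arithmetic of the right-hand sides. They leave open whether such gaps occur for 0/1 polytopes, or for rational polytopes whose vertices have polynomial bit length. Theorem 5 also does not certify a prescribed vector such as $p=(2^{n-1},\dots,2,1)$. For that vector, Theorem 4 would give an exponential bound if the logarithms of the primes were known to be algebraically independent.

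On the constructive side, it would be useful to reduce the bound $O(n^4)$ and to treat channels with several receiving antennas, where the right-hand sides are logarithms of determinants.

## References

[1] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

[2] D. Bertsimas, I. Ch. Paschalidis and J. N. Tsitsiklis, Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance, *Ann. Appl. Probab.* 4 (1994).

[3] A. S. Besicovitch, On the linear independence of fractional powers of integers, *J. London Math. Soc.* 15 (1940).

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] V. Chvátal, W. Cook and M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra Appl.* 114/115 (1989).

[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

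[7] S.-C. Fang, An unconstrained convex programming view of linear programming, *Z. Oper. Res.* 36 (1992).

[8] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, Positive semidefinite rank, *Math. Program.* 153 (2015).

[9] H. Fawzi, J. Saunderson and P. A. Parrilo, Sparse sums of squares on finite abelian groups and improved semidefinite lifts, *Math. Program.* 160 (2016).

[10] H. Fawzi, J. Saunderson and P. A. Parrilo, Semidefinite approximations of the matrix logarithm, *Found. Comput. Math.* 19 (2019).

[11] S. Fiorini, T. Rothvoß and H. R. Tiwary, Extended formulations for polygons, *Discrete Comput. Geom.* 48 (2012).

[12] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013).

[13] J. Gouveia, R. Z. Robinson and R. R. Thomas, Worst-case results for positive semidefinite rank, *Math. Program.* 153 (2015).

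[14] P. Hrubeš, On ε-sensitive monotone computations, *Comput. Complexity* 29 (2020).

[15] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.* 30 (2020).

[16] H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990).

[17] V. Shoup and R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, *Comput. Complexity* 6 (1996/97).

[18] D. N. C. Tse and S. V. Hanly, Multiaccess fading channels, Part I: polymatroid structure, optimal resource allocation and throughput capacities, *IEEE Trans. Inform. Theory* 44 (1998).

[19] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991).

[20] Q. Ye and W. Xie, Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs, arXiv:2106.09123 (2021).
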